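# An Inverse Theorem for Sparse and Low-Rank Tensor Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by algorithms that decompose a tensor through its random matrix contractions, we ask which tensors have contractions that are low-rank plus sparse. Such a tensor need not be low-rank plus sparse, but it always has an expansion like that of moments into cumulants. Suppose that for each pair of modes of an order-$K$ tensor, one random contraction has rank at most $r$ after changing $d$ entries per row and column. We prove that the tensor is a sum of $O(r^{K-1})$ tensor products of vectors and sparse tensors of degree $O(rd^{1+\epsilon})$. No incoherence is assumed, and the bounds are independent of the dimensions. The exponent $K-1$ is optimal, and every partition of the modes is needed. For third-order tensors we remove the $\epsilon$ and, under incoherence, give an efficient algorithm. The case $d=0$ improves the known exponents relating the ranks of a tensor to those of its contractions.

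## 1 Introduction

Contraction is a standard way to turn a tensor problem into a matrix problem. Shah, Rao and Tang [15] use it for robust factorization. If $\boldsymbol Z=\boldsymbol X+\boldsymbol Y$, where $\boldsymbol X$ has low rank and $\boldsymbol Y$ has small degree (the form of sparsity that survives contraction), then every contraction of $\boldsymbol Z$ is low-rank plus sparse. Matrix methods [3] then recover $\boldsymbol X$. Later work tolerates more corruption [1, 7, 8], again assuming that such a decomposition exists.

In this paper we ask whether the reduction can be reversed. Suppose nothing is known about $\boldsymbol Z$, but its random contractions turn out to be low-rank plus sparse in every mode. What does this say about $\boldsymbol Z$?

The obvious answer is false. Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector and take
$$\boldsymbol Z=\mathbf 1\otimes\sum_{j=1}^n e_j\otimes e_j .$$
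Its mode-1 contractions are diagonal, and its other contractions have rank at most one. Yet if $\boldsymbol Y$ has degree $D$, each slice of $\boldsymbol Y$ has at most $D$ nonzero rows, so $\boldsymbol Z-\boldsymbol Y$ has rank at least $n-D$.

We call the product of a vector and a sparse matrix a *stripe*. Stripes occur naturally: the third moment of a Gaussian with sparse covariance is a rank-one tensor plus three stripes. We show that stripes are the only obstruction in order three. In order $K$ there is one kind of term for each partition of the modes.

The closest results we know concern special cases. Without sparse errors, Briët et al. [2] (for $K=3$) and Christandl et al. [4, Theorem 1.6] bound flattening ranks by contraction ranks. If all matrix contractions have rank at most $r$, their bound for a flattening with $j$ modes on one side is $r^{j(K-j)}$. We bound the tensor rank itself, and hence every flattening rank, by $O_K(r^{K-1})$. Karam studies the interaction of ranks defined by different partitions [13], and ranks modulo the entries with a repeated index [12]. The latter setting discards the entries on which stripes would live, whereas we must describe them.

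Our proofs draw on two sets of tools. The first is differentiation of a low-rank matrix identity, which goes back to Flanders [10] and is used for multilinear decompositions in [5, 9]. The second is rank-sparsity transversality [3, 11], together with leverage score reweighting [6]. The main new step is to impose sparsity on one pair of modes at a time, without disturbing earlier pairs and while increasing contraction ranks by only a constant factor.

### 1.1 Problem Setup

A tensor $\boldsymbol Z$ of order $K$ has disjoint index sets $I_1,\dots,I_K$, one per mode. We also view it as a multilinear form. Its *rank* is the least number of rank-one terms summing to it. A *box* is a product of subsets of the $I_k$. For vectors $a=(a_1,\dots,a_K)$ and modes $p<q$, the *contraction* $Z^{pq}(a)$ is the matrix obtained by inserting $a_k$ in every mode $k\ne p,q$.

Our graphs have vertex set $\bigcup_k I_k$, and their edges join indices from different modes. The degree $\deg(G)$ is the largest number of neighbors that a vertex has in a single mode. For a set $F$ of indices, $G_F$ denotes $G$ with all edges between different modes added inside $F$.

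A tensor on a set of modes is *$G$-sparse* if the indices of each nonzero entry are pairwise adjacent. In particular, every vector is $G$-sparse. For $K=3$, the degree of $\boldsymbol Y$ in [15] is the least degree of a graph $G$ for which $\boldsymbol Y$ is $G$-sparse.

For a partition $\pi$ of the modes, a *$G$-product of type $\pi$* is a tensor
$$\bigotimes_{B\in\pi}\boldsymbol Y_B,\qquad \boldsymbol Y_B \text{ a $G$-sparse tensor on the modes } B .$$
For $K=3$ the five types are rank-one tensors, stripes with their vector in mode 1, 2 or 3, and $G$-sparse tensors.

Throughout, $\boldsymbol Z$ is an arbitrary fixed real tensor, and $a_1,\dots,a_K$ are independent standard Gaussian vectors.

**Assumption 1.1.** *For every $p<q$, the matrix $Z^{pq}(a)$ is the sum of a matrix of rank at most $r$, where $r\ge1$, and a matrix with at most $d$ nonzero entries in each row and column.*

We write $G$ for the graph formed by the supports of these sparse matrices, so $\deg(G)\le d$. A statement holds *almost surely* if, outside a null set of $a$, it holds for all $r$, $d$ and all such decompositions. The method used to find them is irrelevant.

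Conversely, a sum of $m$ $G$-products satisfies Assumption 1.1 with $r=m$ and $d=\deg(G)$. Indeed, each product contracts to a matrix supported on $G$ when $p$ and $q$ share a block, and to a matrix of rank at most one otherwise. Our results therefore characterize Assumption 1.1 up to polynomial changes in $r$ and $d$.

### 1.2 Incoherence

Here and in Section 2 let $K=3$. Write $L_k+N_k$ for the given decomposition of the contraction along mode $k$. For $l\neq k$, let $U_l^k$ be the row or column space of $L_k$ that belongs to mode $l$. Put $U_l=\sum_{k\ne l}U_l^k$, so $\dim U_l\le 2r$. The *leverage* of $i\in I_l$ is $\tau_i=\|P_{U_l}e_i\|^2$, and we set $\mathrm{inc}=\max_i\sqrt{\tau_i}$.

Let $P_l$ project all mode-$l$ fibers orthogonally onto $U_l$. Let $D_k$ keep the entries whose two indices outside mode $k$ are adjacent, and set the others to zero. Denote the ranges by $\mathcal U_l$ and $\mathcal S_k$, and define
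$$\mathcal T_k=\sum_{l\ne k}\mathcal U_l,\qquad \mathcal H_k=\mathcal U_k\cap\mathcal S_k .$$
The $P_l$ commute with each other, as do the $D_k$, and $P_k$ commutes with $D_k$. An element of $\mathcal H_k$ is a sum of $\dim U_k$ stripes.

For $\{k,l,m\}=\{1,2,3\}$, both $P_l$ and $D_k$ act separately on each mode-$l$ fiber. Bounding the operator norm by the Frobenius norm on each fiber gives
$$\|P_lD_k\|^2\le\max_{v\in I_m}\ \sum_{i\in I_l,\ i\sim v}\tau_i\le d\cdot\mathrm{inc}^2. \tag{1}$$

## 2 Algorithm for Low-Rank, Striped and Sparse Decomposition

We first show that one random contraction controls all the others along its mode. For a matrix $L$, let $T(L)=\{LA+BL\}$ be the tangent space at $L$ to the matrices of the same rank. Write $Z_b^k$ for the contraction with $b$ along mode $k$.

**Lemma 2.1.** *Almost surely, for every $k$ and $b$, the matrix $Z_b^k$ is the sum of an element of $T(L_k)$ and a matrix supported in $\operatorname{supp}N_k$.*

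*Proof.* Fix a rank $s$ and a support $\Omega$. The set
$$\{(c,L):\ \operatorname{rank}L=s,\ \operatorname{supp}(Z_c^k-L)\subseteq\Omega\}$$
is semialgebraic, hence a finite union of smooth manifolds. By Sard's theorem, almost every $a_k$ is a regular value of $(c,L)\mapsto c$ on each manifold, for all of the finitely many pairs $(s,\Omega)$.

Take $s=\operatorname{rank}L_k$ and $\Omega=\operatorname{supp}N_k$. Then every $b$ lifts to a tangent vector $(b,\dot L)$ at $(a_k,L_k)$. Differentiating the two constraints gives $\dot L\in T(L_k)$ and $\operatorname{supp}(Z_b^k-\dot L)\subseteq\Omega$. □

Applied to slices, the lemma gives $\boldsymbol Z\in\mathcal T_k+\mathcal S_k$ for each $k$. The three splittings need not agree. The next lemma, proved in the supplementary material, shows that they differ only by stripes.

**Lemma 2.2.** *Let $A=\{1,2\}$ or $A=\{1,2,3\}$, and let the subspaces $U_l$ be arbitrary. Suppose that for all $k\in A$ and $l\ne k$,*
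$$\boldsymbol N_k\in\mathcal S_k,\qquad \boldsymbol Z-\boldsymbol N_k\in\mathcal T_k,\qquad\|P_lD_k\|\le\gamma<\tfrac12 .$$
*Then $\mathcal T_k\cap\mathcal S_k=\{0\}$ for $k\in A$. Moreover, there are $\boldsymbol H_k\in\mathcal H_k$ and $\boldsymbol Y\in\bigcap_{k\in A}\mathcal S_k$ with $\boldsymbol N_k=\boldsymbol H_k+\boldsymbol Y$ for $k\in A$, and*
$$\boldsymbol X:=\boldsymbol Z-\boldsymbol Y-\sum_{k\in A}\boldsymbol H_k\ \in\ \bigcap_{k\in A}\mathcal T_k .$$

---

**Algorithm 1** Low-rank, striped and sparse decomposition

1. **Input:** A third-order tensor $\boldsymbol Z$.
2. Contract $\boldsymbol Z$ once along each mode with a Gaussian vector. Decompose the results as $L_k+N_k$ by any matrix method.
3. Form $G$ and $U_1,U_2,U_3$.
4. For each $k$, find $\boldsymbol N_k\in\mathcal S_k$ with $\boldsymbol Z-\boldsymbol N_k\in\mathcal T_k$.
5. Find the $G$-sparse tensor $\boldsymbol Y$ with $\boldsymbol N_1-\boldsymbol Y\in\mathcal U_1$.
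6. **Output:** $\boldsymbol Y$, $\ \boldsymbol H_k=\boldsymbol N_k-\boldsymbol Y$, and $\boldsymbol X=\boldsymbol Z-\boldsymbol Y-\sum_k\boldsymbol H_k$.

---

### 2.1 Computational Complexity

Let all dimensions equal $n$, and suppose $\gamma^2:=d\cdot\mathrm{inc}^2<1/4$. Steps 4 and 5 can be solved by iterating
$$\boldsymbol N\leftarrow D_k\big(\boldsymbol Z-P_{\mathcal T_k}(\boldsymbol Z-\boldsymbol N)\big),\qquad \boldsymbol Y\leftarrow D_1D_2D_3\big(\boldsymbol N_1-P_1(\boldsymbol N_1-\boldsymbol Y)\big)$$
from zero. The solutions are fixed points. By (1) and $P_{\mathcal T_k}\preceq\sum_{l\ne k}P_l$, each iteration multiplies the error by at most $2\gamma^2<1/2$. After the three matrix decompositions, relative accuracy $\delta$ thus costs $O(rn^3\log(1/\delta))$ operations.

## 3 Main Results

We now state the inverse theorems. Their proofs are in the supplementary material. Under incoherence, the graph seen in the contractions already supports the whole decomposition.

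**Theorem 3.1.** *Let $K=3$. Almost surely, if Assumption 1.1 holds and $d\cdot\mathrm{inc}^2<1/4$, then steps 4 and 5 of Algorithm 1 have unique solutions, and its output satisfies*
$$\boldsymbol Z=\boldsymbol X+\boldsymbol H_1+\boldsymbol H_2+\boldsymbol H_3+\boldsymbol Y .$$
*Here $\operatorname{rank}\boldsymbol X\le4r^2$, each $\boldsymbol H_k$ is a sum of at most $r$ mode-$k$ stripes with $G$-sparse matrices, and $\boldsymbol Y$ is $G$-sparse.*

Incoherence can be dropped if we complete the graph on a small set.

**Theorem 3.2.** *Let $K=3$. Almost surely, if Assumption 1.1 holds, there is a set $F$ with at most $150rd$ indices in each mode such that $\boldsymbol Z$ is the sum of a tensor of rank at most $72r^2$, at most $20r$ stripes per mode with $G_F$-sparse matrices, and a $G_F$-sparse tensor.*

Our main theorem treats every order. Constants depend only on their subscripts.

**Theorem 3.3.** *Let $K\ge3$. Almost surely, Assumption 1.1 implies the following.*

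*(a) After deleting at most $C_Krd$ indices from each mode, $\boldsymbol Z$ is a sum of at most $C_Kr^{K-1}$ $G$-products.*

*(b) For every $\epsilon>0$, there is a set $F$ of at most $C_{K,\epsilon}\,rd^{1+\epsilon}$ indices such that $\boldsymbol Z$ itself is a sum of at most $C_{K,\epsilon}\,r^{K-1}$ $G_F$-products.*

When $d=0$ the graph has no edges, so every nonzero $G$-product has rank one. Part (a) then gives:

**Corollary 3.4.** *If every matrix contraction of an order-$K$ tensor has rank at most $r$, then the tensor has rank at most $C_Kr^{K-1}$.*

Neither the exponent nor the list of types can be reduced, however much the degree is allowed to grow.

**Proposition 3.5.** *Fix $K$ and positive integers $r,m,D$.*

*(a) There is a tensor satisfying Assumption 1.1 with $d=0$ such that every expansion into $G'$-products with $\deg(G')\le D$ has at least $r^{K-1}$ rank-one terms.*

*(b) For each partition $\pi$, there is a tensor satisfying Assumption 1.1 with $r=d=1$ such that every expansion into at most $m$ $G'$-products with $\deg(G')\le D$ has a term of type $\pi$.*

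**Remarks** 1) The number of terms in Theorem 3.3 does not depend on $d$.

2) For balanced flattenings, Corollary 3.4 lowers the exponent $\lfloor K^2/4\rfloor$ given by [4] to $K-1$. The bound in [4] has the advantages of having no constant and of allowing a different rank for each pair of modes.

3) Theorems 3.2 and 3.3 are existence statements. We claim a running time only under the hypothesis of Theorem 3.1.

## 4 Extensions

1) **Other fields and weaker hypotheses:** The proof of Theorem 3.3 uses only that every submatrix of every contraction has rank at most $r$ if it avoids the edges of $G$. Under this hypothesis the theorem holds over any infinite field, even when the contractions have no rank-$r$ completion. Corollary 3.4 therefore also holds over every infinite field.

2) **The loss in degree:** We have not shown that the bounds on $|F|$ are optimal. We do not know whether the factor $r$ is needed, or whether $d^\epsilon$ can be removed for $K\ge4$.

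---

# Supplementary Material

## A Settling One Pair of Modes at a Time

In this section we work over an infinite field $\mathbb F$. Declare some pairs of modes *active*, and let $G$ have edges only on active pairs. Let $\bar G$ be $G$ together with all edges on inactive pairs. Write $\Gamma(J)$ for the set of $G$-neighbors of a set $J$.

A submatrix is *edge-free* if none of its rows is adjacent to any of its columns. Let $\rho(\boldsymbol Z)$ be the largest rank of an edge-free submatrix of $Z^{pq}(a)$, over all active pairs $pq$ and all $a$. Set $\rho=0$ if no pair is active.

The quantity $\rho$ is subadditive. It does not increase when we restrict to a box or contract a mode. It is unchanged by extending the field, since a minor that vanishes for every $a$ over $\mathbb F$ is the zero polynomial.

**Lemma A.1.** *If $\rho(\boldsymbol Z)\le r$ and $r\ge1$, there is a set $J$ of at most $C_Kr$ indices such that the restriction of $\boldsymbol Z$ to the indices outside $\Gamma(J)$ is a sum of at most $C_Kr^{K-1}$ $\bar G$-products.*

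*Proof.* Call an active pair $pq$ *settled* if $\boldsymbol Z$ vanishes at every entry whose indices in modes $p$ and $q$ are nonadjacent. We use induction on $K$, and for fixed $K$ on the number of unsettled active pairs. If there are none, which includes the case $K=1$, then $\boldsymbol Z$ is $\bar G$-sparse and we take $J=\emptyset$. Otherwise assume that the pair $12$ is unsettled, and write $M(a)=Z^{12}(a)$.

**Step 1: a sparse base point.** Choose an edge-free square submatrix $J_1\times J_2$ of the largest size $s$ such that $\det M(a)[J_1,J_2]$ is a nonzero polynomial. Then $1\le s\le r$.

This determinant has degree $s$ in each $a_k$, $k\ge3$. Pick one of its monomials, and set to zero all variables absent from it. A nonzero polynomial remains. Hence there are vectors $o_3,\dots,o_K$, with supports $J_3,\dots,J_K$ of size at most $s$, for which
$$Q=M(o)[J_1,J_2]^{-1}$$
exists. Put $J_0=J_1\cup\dots\cup J_K$, so $|J_0|\le Kr$. Let $\mathcal B$ be the box of indices outside $\Gamma(J_0)$.

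**Step 2: expansion into chains.** Let $i\in I_1$ and $j\in I_2$ be nonadjacent and outside $\Gamma(J_0)$. Then $(J_1\cup\{i\})\times(J_2\cup\{j\})$ is edge-free, so by maximality it has rank $s$ over $\mathbb F(a)$. Therefore
$$M(a)_{ij}=M(a)[i,J_2]\;M(a)[J_1,J_2]^{-1}\;M(a)[J_1,j]. \tag{2}$$

Substitute $a_k=o_k+t_kx_k$. By multilinearity,
$$M(a)=\sum_{A\subseteq\{3,\dots,K\}}\Big(\prod_{k\in A}t_k\Big)M_A,$$
where $M_A$ has $x_k$ in the modes of $A$ and $o_k$ in the other modes $k\ge3$.

Expand the inverse in (2) as a formal power series, and compare coefficients of $t_3\cdots t_K$. The left side gives $\boldsymbol Z(e_i,e_j,x_3,\dots,x_K)$. The right side gives the value at $x_1=e_i$, $x_2=e_j$ of
$$\sum(-1)^m\,\big(x_1^TM_{A_0}[I_1,J_2]\big)\,Q\,M_{A_1}[J_1,J_2]\,Q\cdots M_{A_m}[J_1,J_2]\,Q\,\big(M_{A_{m+1}}[J_1,I_2]\,x_2\big). \tag{3}$$
The sum is over $m\ge0$ and ordered partitions $(A_0,\dots,A_{m+1})$ of $\{3,\dots,K\}$ in which only $A_0$ and $A_{m+1}$ may be empty.

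Each summand is an order-$K$ tensor, which we call a *chain*. The number $c_K$ of chains depends only on $K$. A chain consists of $m+2$ *links* separated by $m+1$ copies of $Q$. The links carry the nonempty sets of modes
$$B_0=\{1\}\cup A_0,\quad B_1=A_1,\ \dots,\ B_m=A_m,\quad B_{m+1}=\{2\}\cup A_{m+1}.$$

We *cap* a link by multiplying it on the left by $\alpha^T$ and on the right by $\beta$, where $\alpha\in\mathbb F^{J_1}$ and $\beta\in\mathbb F^{J_2}$. The two end links need only one cap each. The following observation drives the remaining steps:

> A capped link is a contraction of $\boldsymbol Z$ with vectors supported in $J_0$.

Let $\boldsymbol W$ be $\boldsymbol Z$ minus the sum (3), restricted to $\mathcal B$. By construction, the pair $12$ is settled for $\boldsymbol W$.

**Step 3: settled pairs stay settled.** Let $pq$ be settled for $\boldsymbol Z$, and take an entry of $\mathcal B$ whose indices $i_p,i_q$ are nonadjacent. In any chain, consider the link carrying mode $p$. Each of its components is a value of $\boldsymbol Z$ with $e_{i_p}$ in mode $p$. In mode $q$ it has either $e_{i_q}$ or a vector supported in $J_0$.

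Since $i_p$ is adjacent neither to $i_q$ nor to any element of $J_0$, this link vanishes. So every chain vanishes at the entry, and $pq$ is settled for $\boldsymbol W$.

**Step 4: contraction ranks stay small.** Contract a chain in all modes except an active pair $p,q$. If $p$ and $q$ lie in different links, the resulting matrix factors through $Q$ and has rank at most $s$. If they lie in the same link, the other links become caps, and the matrix equals $Z^{pq}(a')$ for some $a'$. Thus every chain has $\rho\le r$, and
$$\rho(\boldsymbol W)\le(c_K+1)r .$$
By Step 3, $\boldsymbol W$ has fewer unsettled pairs than $\boldsymbol Z$. By induction, it is a sum of $O_K(r^{K-1})$ $\bar G$-products outside the neighbors of $O_K(r)$ indices.

**Step 5: expanding a chain.** Cap each link with vectors $\alpha,\beta$ of indeterminates. Link $l$ becomes a tensor over $\mathbb F(\alpha,\beta)$ of order $|B_l|<K$, with $\rho\le r$. By induction, it is a sum of $O_K(r^{|B_l|-1})$ $\bar G$-products outside the neighbors of a set $J^{(l)}$ of $O_K(r)$ indices.

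Let $f_l(\alpha,\beta)$ be a nonzero common denominator for this expansion. The expansion specializes, with the same set $J^{(l)}$, at all caps where $f_l\ne0$.

For $0\le l\le m$, factor the $l$th copy of $Q$ using an invertible matrix $g_l$:
$$Q=g_l\,(g_l^{-1}Q)=\sum_{t=1}^s\beta_{l,t}\,\alpha_{l,t}^T .$$
Here $\beta_{l,t}$ are the columns of $g_l$, and $\alpha_{l,t}^T$ are the rows of $g_l^{-1}Q$. As the matrices $g_l$ vary, each pair $(\alpha_{l-1,t},\beta_{l,t'})$ ranges over all pairs of nonzero vectors. So $f_l(\alpha_{l-1,t},\beta_{l,t'})$ is a nonzero rational function of these matrices, and likewise for the end links. Since $\mathbb F$ is infinite, one choice makes all these finitely many values nonzero.

The chain is now a sum of $s^{m+1}$ tensor products of capped links. Outside $\Gamma(\bigcup_lJ^{(l)})$ we expand each capped link. As $\sum_l|B_l|=K$, the number of $\bar G$-products obtained is at most
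$$s^{m+1}\prod_{l=0}^{m+1}O_K\big(r^{|B_l|-1}\big)=O_K\big(r^{(m+1)+K-(m+2)}\big)=O_K(r^{K-1}).$$

Finally, let $J$ be the union of $J_0$, the set from Step 4, and the sets $J^{(l)}$ of all chains. Adding the expansions of $\boldsymbol W$ and of the chains proves the claim. There are at most $\binom K2$ pairs to settle, so the constants depend only on $K$. □

## B Splitting into Boxes

The proofs of Theorems 3.2 and 3.3(b) use the following recursion. It acts on boxes with some modes *marked*, starting from the full box with no marks.

In the current box we delete a set $E_k$ from each mode $k$, and expand $\boldsymbol Z$ on what remains. The removed entries are partitioned into *children*. The $k$th child consists of the entries whose first deleted index is in mode $k$. It is a box with index set $E_k$ in that mode. It inherits the existing marks, and its mode $k$ is marked. We recurse on the nonempty children.

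Let $F$ be the union, over all boxes, of the index sets of marked modes. Then $G_F$ is complete between any two marked modes of a box. A $G_F$-product on a box remains a $G_F$-product of the same type when extended by zero. Hence the expansions on the boxes add up to an expansion of $\boldsymbol Z$.

## C Proofs

**Proof of Lemma 2.2.** Norms of tensors are Frobenius norms. If $\boldsymbol E$ lies in the sum of the ranges of commuting orthogonal projections $R_i$, then
$$\|\boldsymbol E\|^2\le\sum_i\|R_i\boldsymbol E\|^2. \tag{4}$$
For $\boldsymbol E\in\mathcal T_k\cap\mathcal S_k$ this gives $\|\boldsymbol E\|^2\le2\gamma^2\|\boldsymbol E\|^2$, so $\boldsymbol E=0$.

Write $\boldsymbol N_1-\boldsymbol N_2=\boldsymbol H_1-\boldsymbol H_2+\boldsymbol E$, with $\boldsymbol H_k\in\mathcal H_k$ and $\boldsymbol E\perp\mathcal H_1+\mathcal H_2$. Then $\boldsymbol E$ lies both in $\mathcal S_1+\mathcal S_2$ and in $\mathcal U_1+\mathcal U_2+\mathcal U_3$.

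The projection onto $\mathcal H_1$ is $P_1D_1$, so $P_1D_1\boldsymbol E=0$. Also $\boldsymbol E-D_1\boldsymbol E\in\mathcal S_2$. Hence $\|P_1\boldsymbol E\|\le\gamma\|\boldsymbol E\|$, and symmetrically $\|P_2\boldsymbol E\|\le\gamma\|\boldsymbol E\|$. Further,
$$\|P_3\boldsymbol E\|\le\gamma\|D_1\boldsymbol E\|+\gamma\|\boldsymbol E-D_1\boldsymbol E\|\le\sqrt2\,\gamma\|\boldsymbol E\| .$$
By (4), $\|\boldsymbol E\|^2\le4\gamma^2\|\boldsymbol E\|^2$, so $\boldsymbol E=0$. Set $\boldsymbol Y=\boldsymbol N_1-\boldsymbol H_1=\boldsymbol N_2-\boldsymbol H_2\in\mathcal S_1\cap\mathcal S_2$.

If $3\in A$, the same argument gives $\boldsymbol N_1-\boldsymbol H_1'=\boldsymbol N_3-\boldsymbol H_3$ with $\boldsymbol H_1'\in\mathcal H_1$ and $\boldsymbol H_3\in\mathcal H_3$. Then $\boldsymbol H_1-\boldsymbol H_1'\in\mathcal U_1\cap(\mathcal S_2+\mathcal S_3)$. This space is zero, by (4) applied to $D_2,D_3$. So $\boldsymbol Y=\boldsymbol N_3-\boldsymbol H_3\in\mathcal S_3$.

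In both cases, for each $k\in A$,
$$\boldsymbol X=(\boldsymbol Z-\boldsymbol N_k)-\sum_{l\in A\setminus\{k\}}\boldsymbol H_l\in\mathcal T_k .\qquad\square$$

**Proof of Theorem 3.1.** Let $\mathcal T_k^0\subseteq\mathcal T_k$ consist of the tensors whose mode-$k$ slices all lie in $T(L_k)$. Lemma 2.1 gives $\boldsymbol N_k\in\mathcal S_k$ with $\boldsymbol Z-\boldsymbol N_k\in\mathcal T_k^0$. By (1), Lemma 2.2 applies with $A=\{1,2,3\}$ and provides solutions to steps 4 and 5. They are unique because $\mathcal T_k\cap\mathcal S_k=\{0\}$ and $\mathcal U_1\cap\mathcal S_2\subseteq\mathcal T_2\cap\mathcal S_2$. It remains to count terms.

Let $\Pi$ project mode-1 fibers onto $(U_1^3)^\perp$. Since $\boldsymbol X+\boldsymbol H_1+\boldsymbol H_2=\boldsymbol Z-\boldsymbol N_3\in\mathcal T_3^0$, its image under $\Pi$ lies in $\mathcal U_2\subseteq\mathcal T_1$. Now $\boldsymbol X,\boldsymbol H_2\in\mathcal T_1$, and $\Pi$ preserves $\mathcal T_1$ and $\mathcal S_1$. Therefore $\Pi\boldsymbol H_1\in\mathcal T_1\cap\mathcal S_1=\{0\}$.

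By symmetry, the mode-$l$ fibers of $\boldsymbol H_l$ lie in $U_l^k$ for every $k\ne l$. So $\boldsymbol H_l$ is a sum of at most $r$ stripes, and $\boldsymbol H_l\in\mathcal T_k^0$. It follows that $\boldsymbol X\in\mathcal T_k^0$ for all $k$, so every contraction of $\boldsymbol X$ has rank at most $2r$.

Expand $\boldsymbol X-\Pi\boldsymbol X$ along an orthonormal basis of $U_1^3$, and $\Pi\boldsymbol X$ along an orthonormal basis of $U_2^3$, which contains its mode-2 fibers. Each is a sum of at most $r$ products of a vector with a matrix of rank at most $2r$. Hence $\operatorname{rank}\boldsymbol X\le4r^2$. □

**Proof of Theorem 3.2.** Theorem 3.1 covers $d=0$, so let $d\ge1$. We use [6, Lemma 1]: for a subspace $U$ of dimension at most $s$ and any $\theta>0$, there is a diagonal matrix $\Lambda$ with entries in $[0,1]$, at most $s/\theta$ of them different from $1$, such that all leverages of $\Lambda U$ are at most $\theta$.

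Lemma 2.1 gives $\boldsymbol Z\in\mathcal T_k+\mathcal S_k$. This persists when we restrict $\boldsymbol Z$ and the $U_l$ to a box and rescale coordinates. Invertible rescaling preserves supports, rank and stripes.

Run the recursion of Section B as follows. Marked modes are neither reduced nor rescaled, and their leverages are computed in the current box. In each unmarked mode we make two deletions.

- Delete every index whose neighbors in some marked mode have total leverage above $1/5$. Leverages in a mode sum to at most $2r$, so this deletes at most $10rd$ indices per marked mode.
- Apply the reweighting lemma to what remains, with $\theta=1/(5d)$. Delete the at most $10rd$ indices of weight zero, and rescale the rest.

Thus $|E_k|\le30rd$. By the first inequality in (1), we now have $\|P_lD_k\|^2\le1/5$ for $l\ne k$, unless both modes other than $k$ are marked. There are three cases.

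*At most one mark (at most four boxes).* Lemma 2.2 applies with $A=\{1,2,3\}$. As the $P_l$ commute, $\bigcap_k\mathcal T_k=\sum_{k<l}\mathcal U_k\cap\mathcal U_l$. So $\boldsymbol X$ has rank at most $3(2r)^2$. There are at most $2r$ stripes per mode.

*Two marks, say on modes 1 and 2 (at most six boxes).* Lemma 2.2 applies with $A=\{1,2\}$, and $\boldsymbol Y$ is $G_F$-sparse. Also $\boldsymbol X\in\mathcal T_1\cap\mathcal T_2=(\mathcal U_1\cap\mathcal U_2)+\mathcal U_3$. So $\boldsymbol X$ is a tensor of rank at most $4r^2$ plus at most $2r$ mode-3 stripes whose matrices are supported in $F\times F$.

*Three marks.* Here $\boldsymbol Z$ is already $G_F$-sparse on the box.

Summing gives rank at most $4\cdot12r^2+6\cdot4r^2=72r^2$ and at most $20r$ stripes per mode. Each mode is newly marked in at most five boxes, so $|F\cap I_k|\le150rd$. □

**Proof of Theorem 3.3.** Almost surely, $a$ is not a zero of any minor of any $Z^{pq}$ that is a nonzero polynomial. Under Assumption 1.1, every edge-free minor of size $r+1$ vanishes at $a$, and hence identically. So $\rho(\boldsymbol Z)\le r$ with all pairs active. Part (a) follows from Lemma A.1, since $\Gamma(J)$ has at most $d|J|$ indices in each mode.

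For (b) we may assume $d\ge1$. Let $b=C_Kr$ be the bound on $|J|$ in Lemma A.1, and put
$$\ell=\lceil1/\epsilon\rceil,\qquad h=(2Kd)^{1/\ell}.$$
Run the recursion of Section B. In a box with index sets $I_k'$, call a pair active unless both of its modes are marked, and keep only the edges of $G$ on active pairs. Then $\rho\le r$, and $\bar G\subseteq G_F$ on this box.

Call an index in an unmarked mode *heavy* if it has more than $|I_p'|/(bh)$ neighbors in $I_p'$ for some marked mode $p$. Delete the heavy indices, apply Lemma A.1 to the remaining box, and delete $\Gamma(J)$. What is left is a sum of at most $C_Kr^{K-1}$ $G_F$-products.

Consider an unmarked mode $k$. At most $d|I_p'|$ edges join it to a marked mode $p$, so each such $p$ creates at most $dbh$ heavy indices. Therefore
$$|E_k|\le(K-1)dbh+db\le Kdbh .$$
In a marked mode $p$, the deleted indices are neighbors of at most $b$ non-heavy indices. Hence $|E_p|\le|I_p'|/h$. Moreover, $E_p=\emptyset$ if $|I_p'|<bh$, because non-heavy indices then have no neighbors in $I_p'$.

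Follow any branch of the recursion. After it first passes to a $k$th child, mode $k$ has at most $Kdbh$ indices. After $\ell$ further such steps it has at most $Kdbh/h^\ell=bh/2$, and no more can occur. The depth is thus at most $K(\ell+1)$, and there are $O_{K,\epsilon}(1)$ boxes. This gives $O_{K,\epsilon}(r^{K-1})$ terms, and
$$|F|=O_{K,\epsilon}(dbh)=O_{K,\epsilon}(rd^{1+\epsilon}).\qquad\square$$

**Proof of Proposition 3.5.** (a) Let
$$\boldsymbol T=\sum_{t\in[r]^{K-1}}e_{t_1}\otimes\dots\otimes e_{t_{K-1}}\otimes e_t .$$
Every pair of modes includes one of dimension $r$, so all contractions have rank at most $r$. The flattening along the last mode has rank $r^{K-1}$. Form $\boldsymbol Z$ by replacing each index with $n$ identical copies. This does not increase contraction ranks.

Let $n$ exceed $D$ times the number of indices of $\boldsymbol T$. Given $G'$, we can greedily choose one copy of each index so that no two chosen copies are adjacent. On the resulting box $\boldsymbol Z$ equals $\boldsymbol T$, and every $G'$-product with a block of size at least two vanishes. So at least $r^{K-1}$ terms have rank one.

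(b) Let $\boldsymbol Z=\bigotimes_{B\in\pi}\boldsymbol\Delta_B$, where $\boldsymbol\Delta_B=\sum_{i=1}^ne_i^{\otimes B}$. Each contraction is diagonal or has rank at most one. Suppose $\boldsymbol Z$ is a sum of at most $m$ $G'$-products, none of type $\pi$.

For $n$ large in terms of $K,m,D$, greedily choose $m+1$ labels for each block $B$, used in all modes of $B$, so that no edge joins chosen indices from different blocks. Restrict to this box. Every term whose type does not refine $\pi$ vanishes. Each remaining term has the form $\bigotimes_{B\in\pi}\boldsymbol T_B$, where at least one $\boldsymbol T_B$ factors across a nontrivial partition of $B$.

For each $B$, let $V_B$ be the span of the at most $m$ tensors $\boldsymbol T_B$ that factor in this way. By [14], a diagonal tensor with $m+1$ nonzero entries is not a sum of $m$ tensors that each factor across a nontrivial partition of the modes. Thus $\boldsymbol\Delta_B\notin V_B$. This also holds when $|B|=1$, since then $V_B=\{0\}$.

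Choose linear functionals $\phi_B$ that vanish on $V_B$ and satisfy $\phi_B(\boldsymbol\Delta_B)=1$. Then $\bigotimes_B\phi_B$ annihilates every term but takes the value $1$ on $\boldsymbol Z$, a contradiction. □
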